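# Memory Limits of Gradient Computation in Recurrent Networks and Application to Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to differentiate the loss of a recurrent network with $n$ units and $p$ shared parameters over a sequence of length $L$. Real-time recurrent learning (RTRL) stores $np$ numbers, which is $n^3$ for a dense network. We show that this is optimal among all online algorithms, up to the word size: with $S$ bits, only a fraction $O(S/np)$ of the squared gradient can be recovered. We then prove that replaying the data does not remove the obstruction. Any constant number of passes, in either direction, requires $\Omega(n\min\{p,\sqrt L\})$ bits, which matches the better of RTRL and square-root checkpointing. Finally, an algorithm that rewinds the sequence adaptively, with memory slightly below that of RTRL, needs $\Omega(L\log L/\log p)$ steps. The bounds hold for explicit networks, randomized algorithms and unlimited computation, and extend to training procedures that never form a gradient.

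## 1 Introduction

There are two classical ways to differentiate a recurrent network. Backpropagation through time [1] records the trajectory and runs through it backwards, so its memory grows with the sequence. RTRL [2] carries forward the Jacobian of the state with respect to the parameters. Its memory does not depend on the length of the sequence, but is cubic in the width of a dense network. A long line of work has tried to combine the advantages of both by compressing this Jacobian [3, 4, 5, 6]. For general networks, all the resulting estimators are biased or noisy, and it has remained unclear whether a better method could avoid this.

This paper shows that none can. A short argument suffices for a single pass. The main work concerns algorithms that read the data again, and may therefore learn the future error signals before returning to the inputs that caused them.

**Related work.** The running time of RTRL can be reduced while keeping its cubic memory [7], and the memory can be reduced for special architectures such as diagonal recurrences [8]. For general networks, one can use low-rank or Kronecker approximations [3, 4, 5], sparsity [6] or directional derivatives [9]. The closest optimality result is due to Benzing et al. [5], and holds within a class of Kronecker-sum approximations. Recent comparisons between forward methods and backpropagation also concern specific algorithms [10]. Checkpointing trades memory for recomputation [11], and optimal schedules are known among those that store and recompute whole states [12, 13]. The related lower bound for reversible simulation [14] limits access to the transition function. In our problem the network is fully known, and the whole answer fits in memory. To our knowledge, no lower bound against arbitrary algorithms was available in this case.

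Our proofs use several existing techniques. The one-pass bound is a variant of the index argument [15]. Concatenating many small instances gives square-root streaming bounds for parenthesis matching, including for several passes in one direction [16, 17, 18]. That problem becomes easy with one reverse pass [16], so two directions require a different argument. As in the pipeline lower bounds of Colin et al. [19], we place two halves of an instance far apart on a chain to force a round trip. We also use crossing sequences [20], the independence of blocks given a transcript (as in [21]), the charging of each operation to a single scale [22], and Ramsey arguments for fixed access patterns [23].

## 2 Recurrent gradient computation setting

This section defines the problem and the class of algorithms.

**Differentiation problem.** A recurrent network reads tokens $w_1,\dots,w_L$, which contain inputs and targets, and computes
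$$h_0=0,\qquad h_t=\phi_\theta(h_{t-1},w_t),\qquad \mathcal L(\theta)=\sum_{t=1}^L \mathrm{loss}(h_t,w_t).$$
It has *size* $(n,p)$ if states and tokens have $O(n)$ coordinates and $\theta\in\mathbb R^p$. We take $p=mn$ for an integer $1\le m\le n$, so that $m=n$ corresponds to a full weight matrix. The task is to estimate $g=\nabla\mathcal L(0)$.

**Accuracy.** An estimator $\hat g$ has *accuracy* $\alpha$ if, on every sequence,
$$\mathbb E\|\hat g-g\|^2\le(1-\alpha)\|g\|^2 .$$
Returning zero gives $\alpha=0$, and exact differentiation gives $\alpha=1$. If $\hat g$ is unbiased and $\mathbb E\|\hat g\|^2\le V\|g\|^2$, then $\hat g/V$ has accuracy $1/V$. Upper bounds on accuracy are therefore also lower bounds on variance.

**Sequential procedure.** We consider algorithms of the following form.

1. **Memory:** between steps, the algorithm retains $S\ge1$ bits.
2. **Update:** a step reads the token under a head. The new memory is an arbitrary function of this token, its position, the old memory and a random seed.
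3. **Motion:** the head starts at position $1$. After each step it moves one position left or right, as a function of the same quantities. It may halt at either end of the sequence.
4. **Output:** $\hat g$ is an arbitrary function of the final memory and the seed.

A procedure is *online* if it traverses the sequence once from left to right. It makes *$k$ passes* if it traverses the sequence at most $k$ times and turns only at the ends.

Three features of this model matter. 1) **Known network:** updates may depend on the architecture and on all its weights. 2) **Free computation:** neither the workspace within a step nor the seed is charged. 3) **Arbitrary encodings:** the memory need not contain states or Jacobians.

For upper bounds, we follow the usual convention of storing a number in a word of $b$ bits. On our hard instances, $b=O(\log(nL))$ suffices. Throughout, $C$ denotes a universal constant.

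## 3 Online and multi-pass procedures

We begin with procedures whose motion is fixed in advance.

### 3.1 Lower bounds

Both results below hold for one explicit network $\mathcal N_{n,m}$ of size $(n,p)$, defined in Appendix A.

**Theorem 1 (Online lower bound).** *Let $L\ge2p+1$. Every online procedure for $\mathcal N_{n,m}$ has accuracy*
$$\alpha\le\frac{2S}{np}.$$

When $p=n^2$, constant accuracy thus requires $\Omega(n^3)$ bits. Every unbiased online estimator that uses $O(n^2)$ words has $V=\Omega(n/b)$.

**Theorem 2 (Multi-pass lower bound).** *Let $L>16n^2$. Every $k$-pass procedure for $\mathcal N_{n,m}$ has accuracy*
$$\alpha\le\frac{C\,kS}{n\min\{p,\sqrt L\}}.$$

The hard sequence consists of independent episodes. Each one writes a random $p\times n$ matrix $G$ into the Jacobian of the state, and stores an address $x$. A table of targets $Y$ comes later. The address selects an error vector $\lambda$ from the table, and the episode contributes $G\lambda$ to the gradient. A forward pass learns $\lambda$ only after leaving $G$. A backward pass learns $x$ only after leaving $Y$. We show that all passes together bring almost no information about $\lambda$ to the place where $G$ is read. Complete proofs are given in the supplementary material.

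**Remark 1.** The difficulty is not caused by exploding gradients, since the state-to-state Jacobians of $\mathcal N_{n,m}$ are all zero or the identity. On the hard sequences, the network can also be realized by a ReLU cell of constant depth with $O(n)$ units.

### 3.2 Optimal algorithms

**Partial RTRL.** Tracking one parameter takes $O(n)$ words, so a forward pass computes $\Theta(S/nb)$ coordinates of $g$. Choose $d$ coordinates uniformly at random, compute them, and set the others to zero. This gives accuracy $d/p$. One pass therefore matches Theorem 1 up to the word size when $S\ge Cnb$. When $S\ge Cpb$, the results of successive passes can be kept, and $k$ passes give accuracy $\Omega(\min\{1,kS/(npb)\})$. This matches Theorem 2 for every $k$ when $L\ge p^2$.

**Square-root checkpointing.** A forward pass saves the state every $\sqrt L$ steps. A backward pass then buffers the tokens between two checkpoints, recomputes the states and backpropagates. This gives the exact gradient with $O(n\sqrt L+p)$ words, which is $O(n\sqrt L)$ in the range of Theorem 2.

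For any constant number $k\ge2$ of passes, the optimal memory is therefore $n\min\{p,\sqrt L\}$, up to a factor $O(b)$.

## 4 Procedures that rewind

A procedure that may turn anywhere can solve each episode by a local round trip. We now show that it must pay separately for each time scale in the data.

### 4.1 Lower bound

**Theorem 3 (Rewinding lower bound).** *Let $1\le K\le n$ be an integer with $L\ge(8p)^{K+1}$. There is an explicit network of size $(n,p)$ for which every sequential procedure making at most $rL$ moves, with $r\ge1$, has accuracy*
$$\alpha\le C\left(\frac rK+\frac{rSK^3}{np}\right).$$

Take $K=\lfloor\log L/\log(8p)\rfloor-1$, and suppose that $1\le K\le n$ and $S\le np/K^4$. Constant accuracy then requires
$$\Omega\!\left(L\,\frac{\log L}{\log p}\right)$$
moves, whereas RTRL needs only $L$.

The proof runs $K$ small copies of the network side by side, with episodes of geometrically increasing duration. At a given scale, the argument of Theorem 2 applies to every episode near which the head makes no loop of the corresponding size. Each loop can be charged to only one scale.

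### 4.2 Optimal algorithm

Multilevel checkpointing [11] sweeps an interval, saves $a$ evenly spaced states, and treats the $a$ subintervals recursively from right to left. Each of the $\lceil\log L/\log a\rceil$ levels costs $O(L)$ moves and $O(an)$ words.

For $p=n^2$ and $\log L\le\sqrt n$, the choice $a=\lceil\sqrt n\rceil$ uses $O(n^2)$ words and $O(L\log L/\log n)$ moves. By Theorem 3, raising the memory from $O(n^2)$ words to $n^3/\log^4L$ bits improves this count by at most a constant factor.

**Random access.** The head may also be allowed to jump. A *fixed-schedule procedure* reads positions from an arbitrary list fixed in advance, and its randomized updates may depend on the step number. Standard checkpointing schedules have this form.

**Theorem 4.** *For all $n,m$ and every integer $r\ge1$, there is $L_0$ such that the following holds for $L\ge L_0$. Every fixed-schedule procedure for $\mathcal N_{n,m}$ with at most $rL$ reads has accuracy*
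$$\alpha\le\frac{C\,r\,(S+\log 2r)}{np}.$$

With a given number of reads per token, partial RTRL is thus optimal on long enough sequences, up to logarithmic factors. The threshold $L_0$ comes from Ramsey's theorem and is very large.

## 5 Training with weight decay

One might hope to train the network without estimating its gradient. The loss of $\mathcal N_{n,m}$ is linear in $\theta$, so with weight decay the objective is
$$F(\theta)=\langle g,\theta\rangle+\tfrac12\|\theta\|^2,\qquad F(\theta)-\min F=\tfrac12\|\theta+g\|^2 .$$
One exact gradient step minimizes $F$. Conversely, if a procedure returns $\hat\theta$ that halves the initial suboptimality in expectation, then $-\hat\theta$ has accuracy $1/2$. The same holds for the network of Theorem 3.

All four theorems therefore apply to arbitrary learning rules, including those that change the weights while reading. For example, an online rule needs $\Omega(np)$ bits to halve the error on this problem, whose condition number is one.

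## 6 Conclusion

We have shown that the memory of RTRL is necessary for online differentiation and training of general recurrent networks. With a constant number of passes, the better of RTRL and square-root checkpointing is optimal. With adaptive rewinding, a logarithmic overhead persists until the memory is close to that of RTRL. These are worst-case statements, and they leave room for structured architectures and data. They do not cover procedures whose jumps depend on the data, and extending Theorem 3 to that case remains open.

## References

[1] P. Werbos. Backpropagation through time: what it does and how to do it. *Proc. IEEE*, 1990.

[2] R. Williams and D. Zipser. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation*, 1989.

[3] C. Tallec and Y. Ollivier. Unbiased online recurrent optimization. *ICLR*, 2018.

[4] A. Mujika, F. Meier and A. Steger. Approximating real-time recurrent learning with random Kronecker factors. *NeurIPS*, 2018.

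[5] F. Benzing, M. Gauy, A. Mujika, A. Martinsson and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*, 2019.

[6] J. Menick et al. Practical real time recurrent learning with a sparse approximation. *ICLR*, 2021.

[7] J. Schmidhuber. A fixed size storage $O(n^3)$ time complexity learning algorithm for fully recurrent continually running networks. *Neural Computation*, 1992.

[8] N. Zucchet et al. Online learning of long-range dependencies. *NeurIPS*, 2023.

[9] D. Silver et al. Learning by directional gradient descent. *ICLR*, 2022.

[10] K. Panchal, S. Choudhary, Y. Brun and H. Guan. Memory savings at what cost? A study of alternatives to backpropagation. *ICML*, 2026.

[11] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.

[12] A. Griewank and A. Walther. Optimal program execution reversal. *ANZIAM J.*, 2000.

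[13] A. Gruslys et al. Memory-efficient backpropagation through time. *NeurIPS*, 2016.

[14] M. Frank and M. J. Ammer. Relativized separation of reversible and irreversible space-time complexity classes. arXiv:1708.08480.

[15] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[16] F. Magniez, C. Mathieu and A. Nayak. Recognizing well-parenthesized expressions in the streaming model. *SIAM J. Comput.*, 2014.

[17] A. Chakrabarti, G. Cormode, R. Kondapally and A. McGregor. Information cost tradeoffs for augmented index and streaming language recognition. *SIAM J. Comput.*, 2013.

[18] R. Jain and A. Nayak. The space complexity of recognizing well-parenthesized expressions in the streaming model: the index function revisited. *IEEE Trans. Inf. Theory*, 2014.

[19] I. Colin, L. Dos Santos and K. Scaman. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

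[20] F. Hennie. One-tape, off-line Turing machine computations. *Information and Control*, 1965.

[21] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. *STOC*, 2021.

[22] M. Pătraşcu and E. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 2006.

[23] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. Syst. Sci.*, 1988.

# Supplementary material

An accuracy guarantee can be averaged over any distribution of sequences. We therefore bound the mean squared error on random sequences. Conditioning on the seed lets us assume that the procedure is deterministic. We write $[n]=\{1,\dots,n\}$.

## A The hard network

The parameter of $\mathcal N_{n,m}$ is a matrix $\Theta\in\mathbb R^{m\times n}$, whose entries form $\theta$. A token contains:

- an input $u$ and a target $y$, both in $\{0,\pm1\}^n$;
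- selectors $e\in\{0,1\}^m$ and $f\in\{0,1\}^n$, and a gate $\rho\in\{0,1\}$;
- an address $v\in\{0,\dots,p\}^n$ and a row number $s\in\{0,\dots,p\}$.

The state is $(c,\xi)\in\mathbb R^{2n}$, and
$$c_t=\rho_tc_{t-1}+(e_t^\top\Theta u_t)f_t,\qquad \xi_t=\rho_t\xi_{t-1}+v_t,\qquad \mathcal L=\sum_{t}\sum_{i=1}^n y_{t,i}\,c_{t,i}\,\mathbf 1\{\xi_{t,i}=s_t\}.$$
Unless specified otherwise, $\rho=1$ and all other fields vanish. The token with these default values is *idle*: it changes neither the state nor the loss.

**Episodes.** Draw $G,Y\in\{\pm1\}^{p\times n}$ and $x\in[p]^n$ independently and uniformly, and put $\lambda_i=Y_{x_i,i}$. An episode has two blocks.

- The *write block* starts with a token with $\rho=0$ and $v=x$. It then has one token for each $(a,i)\in[m]\times[n]$. In this token, $e$ and $f$ are the $a$-th and $i$-th basis vectors, and $u$ lists the entries of column $i$ of $G$ that correspond to row $a$ of $\Theta$. After these $p+1$ tokens, $c=G^\top\theta$ and $\xi=x$.
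- The *read block* has one token for each $s\in[p]$, whose target is row $s$ of $Y$.

The episode adds $\langle\lambda,G^\top\theta\rangle$ to the loss. Its contribution to the gradient is $G\lambda$, which is centered and satisfies $\mathbb E\|G\lambda\|^2=np$.

**ReLU realization.** For $\gamma\in\{0,1\}$ and $|z|<A$, we have $\gamma z=(z+2A\gamma-A)_+-A\gamma$. For an integer $z$, we have $\mathbf 1\{z=0\}=\psi(z+1)-\psi(z)$, where $\psi(z)=(2z-\frac12)_+-(2z-\frac32)_+$. With $A=p+1$, these identities implement the cell in constant depth with $O(n)$ units, on sequences of episodes and for $\theta$ near $0$. No unit is at its kink. This justifies Remark 1.

## B Two entropy lemmas

Entropy $\mathsf H$ and mutual information $I$ are in nats. For $A$ with values in a finite set $\mathcal A$, define the *deficiency*
$$\mathsf d(A\mid V)=\ln|\mathcal A|-\mathsf H(A\mid V).$$
It is nonnegative, obeys the chain rule, and satisfies
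$$\mathsf d(A\mid V)\le\mathsf d(A\mid V,V')\le\mathsf d(A\mid V)+\mathsf H(V').$$
For a sign vector $y$, subadditivity of entropy and Pinsker's inequality give
$$\mathbb E\,\|\mathbb E[y\mid V]\|^2\le2\,\mathsf d(y\mid V).\tag{1}$$
We also use the Donsker–Varadhan inequality $\mathbb E_P f\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.

**Lemma 1.** *Let $x\in[p]^n$, $Y\in\{\pm1\}^{p\times n}$ and $W$ have any joint law, and let $\lambda_i=Y_{x_i,i}$. Then*
$$\mathsf d(x,\lambda\mid W)\le2\,\mathsf d(x\mid W,Y)+\frac2p\,\mathsf d(Y\mid W,x).$$

*Proof.* First consider one index $a\in[p]$, one vector $y\in\{\pm1\}^p$ and any variable $V$. Given $V$, let $P$ be the law of $(a,y_a)$. Let $Q$ be the law obtained when $a$ is replaced by an independent uniform index, and let $U$ be uniform on $[p]\times\{\pm1\}$.

With $\bar y=\mathbb E[y\mid V]$, we have $Q(a,\epsilon)=(1+\epsilon\bar y_a)/2p$, so $\mathbb E_Q[Q/U]=1+\|\bar y\|^2/p$. By Donsker–Varadhan,
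$$\mathrm{KL}(P\|U)=\mathrm{KL}(P\|Q)+\mathbb E_P\ln(Q/U)\le2\,\mathrm{KL}(P\|Q)+\|\bar y\|^2/p .$$
By data processing, the mean of $\mathrm{KL}(P\|Q)$ is at most $\mathsf d(a\mid V,y)$. With (1), this gives
$$\mathsf d(a,y_a\mid V)\le2\,\mathsf d(a\mid V,y)+\tfrac2p\,\mathsf d(y\mid V).$$

Now let $Y^i$ be column $i$ of $Y$, and put $V_i=(W,x_{<i},Y^{<i})$. Since $V_i$ determines $\lambda_{<i}$,
$$\mathsf d(x,\lambda\mid W)\le\sum_i\mathsf d(x_i,\lambda_i\mid V_i)\le2\sum_i\mathsf d(x_i\mid W,Y,x_{<i})+\frac2p\sum_i\mathsf d(Y^i\mid W,x,Y^{<i}).$$
The chain rule concludes the proof. ∎

**Lemma 2.** *For a fixed matrix $A$ and any random sign vector $\lambda$,*
$$\mathbb E\|A\lambda\|^2\le2\|A\|_F^2+4\|A\|_{\rm op}^2\,\mathsf d(\lambda).$$

*Proof.* Assume $A\ne0$, let $s_i$ be its singular values, and put $t=1/(4\|A\|_{\rm op}^2)$. For uniform signs $\epsilon$ and a standard Gaussian vector $\gamma$,
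$$\mathbb Ee^{t\|A\epsilon\|^2}=\mathbb Ee^{\sqrt{2t}\langle A^\top\gamma,\epsilon\rangle}\le\mathbb Ee^{t\|A^\top\gamma\|^2}=\prod_i(1-2ts_i^2)^{-1/2}\le e^{2t\|A\|_F^2}.$$
Apply Donsker–Varadhan to $t\|A\lambda\|^2$ and divide by $t$. ∎

## C The bound at one scale

Cut $z$ separates positions $z$ and $z+1$. A *loop* at $z$ is the part of the trajectory between two consecutive crossings of that cut. Its *amplitude* is the number of distinct positions it visits. It is *inner* if it avoids positions $1$ and $L$. Each move starts at most one loop, so there are at most as many loops as moves.

Fix an integer $\ell\ge2p$, and suppose that $L>8p\ell$. The random sequence at scale $\ell$ is built as follows.

- A *frame* has six zones of $\ell$ positions. Zone 2 starts with the write block of a fresh episode, and zone 6 starts with its read block.
- A *group* consists of a margin of $p\ell$ positions, then $p$ frames, then another such margin.
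- The sequence starts with $\lfloor(L-1)/(8p\ell)\rfloor$ groups. All tokens outside the blocks are idle.

The number $N$ of episodes is at least $L/(16\ell)$. We have $g=\sum_jG_j\lambda_j$ and $\mathbb E\|g\|^2=Nnp$.

**Proposition 1.** *Let $m\le2n$. Consider a deterministic sequential procedure for $\mathcal N_{n,m}$ that makes at most $rL$ moves, with $r\ge1$. Let $\Lambda$ be its number of inner loops with amplitude in $[\ell,8p\ell)$. On the sequence above,*
$$\mathbb E\|\hat g-g\|^2\ge\left(1-\frac{CrS}{np}-\frac{C\,\mathbb E\Lambda}{L}\right)\mathbb E\|g\|^2 .$$

*Proof.* **Step 1: cuts and excursions.** In each zone and each margin, choose a position whose cut has the smallest expected number of crossings. Let $z_j^-$ and $z_j^+$ be the cuts chosen in zones 1 and 3 of frame $j$. Let $T_j$ be the chronological list of their crossings, recording the cut and the memory at each crossing.

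The *region* of a group is the interval between its two margin cuts. An *excursion* is a maximal stay of the head in a region, and $q$ denotes the number of excursions in a given region. The choice of cuts gives
$$\sum_j\mathbb E|T_j|\le\frac{rL}\ell\le16rN,\qquad\sum_{\rm regions}\mathbb Eq\le\frac{rL}{p\ell}\le\frac{16rN}p.\tag{2}$$

Call frame $j$ *spoiled* if one of the following happens within a single excursion of its region:

- the excursion enters from the left, visits zone 6 of the frame, and later crosses $z_j^+$;
- the excursion enters from the right, crosses $z_j^+$, and later visits zone 6.

In the first case, each of the $\ell$ cuts of zone 4 has a loop that covers zone 5. In the second, each cut of zone 5 has a loop that covers zone 4. These loops stay in the region, so they are counted by $\Lambda$. The number $N_s$ of spoiled frames therefore satisfies
$$N_s\le\Lambda/\ell\le16N\Lambda/L.\tag{3}$$

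**Step 2: reduction to single episodes.** Let $\mathcal G$ be generated by all the $x_j$, $Y_j$ and $T_j$. These determine the run outside the intervals between $z_j^-$ and $z_j^+$, and hence determine $\hat g$.

Fix all the $x_j$ and $Y_j$, and a feasible value of the lists $T_j$. By induction on time, the run produces these lists exactly when each interval answers each listed entry with the exit listed next. For frame $j$, this condition involves only $(G_j,x_j,T_j)$. The matrices $G_j$ are thus independent given $\mathcal G$, with means
$$\bar G_j=\mathbb E[G_j\mid T_j,x_j].$$
Conditional variances add, and $\lambda_j$ is $\mathcal G$-measurable. Hence
$$\mathbb E\|\hat g-g\|^2\ge\sum_j\mathbb E\|(G_j-\bar G_j)\lambda_j\|^2=Nnp-\sum_j\mathbb E\|\bar G_j\lambda_j\|^2.\tag{4}$$
The list $T_j$ has a prefix code of $(S+2)|T_j|+1$ bits. Inequality (1) then gives
$$\mathbb E\|\bar G_j\|_F^2\le2\,\mathsf H(T_j)\le6S\,\mathbb E|T_j|+2.\tag{5}$$

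**Step 3: information about the error vectors.** Fix a region and condition on all episodes outside it. The collection $X$ of its $p$ episodes is still uniform. Let $M$ list the side and the memory at the start of each excursion, together with the set $J$ of unspoiled frames. Encode $J$ by listing its complement. Each index costs at most $\lceil\log_2p\rceil+1\le3n$ bits, so
$$\mathsf H(M)\le3S\,\mathbb Eq+3n\,\mathbb E(p-|J|)+2.\tag{6}$$

Fix a value $\mu$ of $M$, which also fixes $q$ and $J$. Let $\mathbb P$ be the law of $X$ given $M=\mu$, and let $\mathbb Q$ be the uniform law. Put
$$D=\mathrm{KL}(\mathbb P\|\mathbb Q)=-\ln\Pr(M=\mu).$$
The mean of $D$ over $\mu$ is $\mathsf H(M)$.

We now define auxiliary variables for *every* value of $X$, including values inconsistent with $\mu$. Start the procedure separately from each right entry listed in $\mu$. Stop such a run when it leaves the region, or when it visits zone 6 of some $j\in J$ after crossing $z_j^+$. For $j\in J$, let $\beta_j$ list the memories with which these runs first cross $z_j^+$, with a special symbol for runs that never do. Write
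$$\beta=(\beta_j)_{j\in J},\qquad W_j=(\beta_{i})_{i\in J,\ i\ge j}.$$
Let $P_j$ be the part of $X$ to the left of $Y_j$. It consists of the earlier episodes, $G_j$ and $x_j$. For $j\in J$, three properties hold.

**(a)** *$W_j$ is a function of $Y_j$ and the later episodes.* Before first crossing $z_j^+$, a run from the right reads nothing else.

**(b)** *$\beta$ is a function of $(W_j,P_j)$.* After that crossing, the run is stopped before it can read $Y_j$ again.

**(c)** *On $\{M=\mu\}$, the list $T_j$ is a function of $(W_j,P_j)$.* Since $j$ is unspoiled, an excursion from the left makes all its crossings of $z_j^\pm$ before it reaches $Y_j$. They can be simulated from $\mu$ and $P_j$. An excursion from the right never triggers the second stopping rule, so its crossings can be simulated from $\beta_j$ and $P_j$. The order of the excursions is given by $\mu$.

For the rest of this step, entropies refer to $\mathbb P$, so that $\mathsf d(X)=D$. By (a) and the chain rule from right to left,
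$$\sum_{j\in J}\mathsf d(x_j\mid W_j,Y_j)\le D.\tag{7}$$
The variable $\beta$ takes at most $(2^S+1)^{pq}$ values. The chain rule from left to right gives
$$\sum_{j\in J}\mathsf d(Y_j\mid W_j,x_j)\le\sum_{j\in J}\mathsf d(Y_j\mid\beta,P_j)\le\mathsf d(X\mid\beta)\le D+2pqS.\tag{8}$$

Next, expand $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by revealing $\beta$ first and then $X$ from left to right. Dropping nonnegative terms yields
$$\sum_{j\in J}\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P(Y_j\mid\beta,P_j)\,\big\|\,\mathbb Q(Y_j\mid\beta,P_j)\big)\le D.$$
By (b), conditioning on $(\beta,P_j)$ is the same as conditioning on $(W_j,P_j)$. By (a), the pair $(Y_j,W_j)$ is independent of $P_j$ under $\mathbb Q$. The second law in each term therefore depends on $W_j$ only. Among all such laws, the expected divergence is minimized by $\mathbb P(Y_j\mid W_j)$. Consequently,
$$\sum_{j\in J}I(Y_j;P_j\mid W_j)\le D.\tag{9}$$

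Since $P_j$ contains $x_j$, and $\lambda_j$ is a function of $(x_j,Y_j)$,
$$\begin{aligned}\mathsf d(\lambda_j\mid W_j,P_j)&=\mathsf d(\lambda_j\mid W_j,x_j)+I(\lambda_j;P_j\mid W_j,x_j)\\&\le\mathsf d(x_j,\lambda_j\mid W_j)+I(Y_j;P_j\mid W_j).\end{aligned}$$
Lemma 1 and (7)–(9) now give
$$\sum_{j\in J}\mathsf d(\lambda_j\mid W_j,P_j)\le2D+\frac2p(D+2pqS)+D\le5D+4qS.\tag{10}$$

**Step 4: from information to squared error.** For an unspoiled frame, consider the conditional law of $\lambda_j$ given the realized values of the outside episodes, $M$, $W_j$ and $P_j$. Let $\Delta_j\in[0,n]$ be its deficiency. For a spoiled frame, put $\Delta_j=n$. Average (10), sum over the $N/p$ regions, and use (2) and (6). This gives
$$\sum_j\mathbb E\Delta_j\le C\left(\frac{rSN}p+n\,\mathbb EN_s\right).\tag{11}$$

Put $\sigma_j=\|\bar G_j\|_{\rm op}^2$. For an unspoiled frame, (c) shows that the same conditioning fixes $\bar G_j$, so Lemma 2 applies. For a spoiled frame, $\|\bar G_j\lambda_j\|^2\le n\sigma_j$. Together these give
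$$\mathbb E\|\bar G_j\lambda_j\|^2\le2\,\mathbb E\|\bar G_j\|_F^2+4\,\mathbb E[\sigma_j\Delta_j].\tag{12}$$

Take $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^n$, each of size at most $9^p$. The norm $\|G_j\|_{\rm op}$ is at most twice the maximum of $u^\top G_jv$ over the nets. Hoeffding's inequality then gives
$$\Pr(\|G_j\|_{\rm op}^2>48p)\le9^{2p}e^{-6p}\le e^{-p}.$$
Since $\|G_j\|_{\rm op}^2\le np$, Jensen's inequality gives $\mathbb E(\sigma_j-48p)_+\le npe^{-p}$. Using $\Delta_j\le n\le p$,
$$\mathbb E[\sigma_j\Delta_j]\le48p\,\mathbb E\Delta_j+n^2pe^{-p}\le48p\,\mathbb E\Delta_j+2.$$

Sum (12) over $j$, and use (2), (3), (5) and (11). We obtain
$$\sum_j\mathbb E\|\bar G_j\lambda_j\|^2\le CN\left(rS+np\,\frac{\mathbb E\Lambda}L\right).$$
Substituting this into (4) proves the proposition. ∎

## D Proofs of the theorems

**Proof of Theorem 1.** Use one episode followed by idle tokens. Let $V$ be the memory after the write block, and put $\bar G=\mathbb E[G\mid V,x]$. The output is a function of $(V,Y)$, and $\mathbb E[g\mid V,x,Y]=\bar G\lambda$. Given $(V,x)$, the vector $\lambda$ is uniform. By (1),
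$$\mathbb E\|\hat g-g\|^2\ge np-\mathbb E\|\bar G\lambda\|^2=np-\mathbb E\|\bar G\|_F^2\ge np-2S.$$
Dividing by $\mathbb E\|g\|^2=np$ proves the claim. ∎

**Proof of Theorem 2.** Let $m'=\min\{m,\lfloor\sqrt{L-1}/(4n)\rfloor\}\ge1$ and $p'=m'n$. Then $L>16p'^2$ and $p'=\Omega(\min\{p,\sqrt L\})$. Selecting only the first $m'$ rows of $\Theta$ turns $\mathcal N_{n,m}$ into $\mathcal N_{n,m'}$. A $k$-pass procedure has no inner loop, because it turns only at the ends. Apply Proposition 1 with $\ell=2p'$, $r=k$ and $\Lambda=0$. ∎

**Proof of Theorem 3.** Put $n'=\lfloor n/K\rfloor$, $m'=\lceil m/K\rceil$ and $p'=m'n'$. Then
$$m'\le2n',\qquad Kp'\le p,\qquad n'p'\ge\frac{np}{4K^3}.$$
Run $K$ copies of $\mathcal N_{n',m'}$ on separate token coordinates and with separate parameters. Padding with unused parameters gives a network of size $(n,p)$.

Feed copy $a\in[K]$ an independent sequence at scale $\ell_a=2p'(8p')^{a-1}$. The assumption on $L$ ensures that $L>8p'\ell_a$. If this sequence has $N_a$ episodes, weight the loss of the copy by $N_a^{-1/2}$. The $K$ blocks of the gradient then have equal second moments.

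For copy $a$, condition on the seed and on the other sequences. They can be absorbed into the position-dependent updates, so Proposition 1 applies to block $a$. Let $\Lambda_a$ be the corresponding loop count. Averaging over the conditioning and over the blocks gives
$$\alpha\le\frac{CrS}{n'p'}+\frac C{KL}\sum_{a=1}^K\mathbb E\Lambda_a.$$
The amplitude ranges $[\ell_a,8p'\ell_a)$ are disjoint. Thus $\sum_a\Lambda_a\le rL$ on every run, and the theorem follows. ∎

**Proof of Theorem 4.** At least $L/2$ positions are read at most $2r$ times. Among them, at least $L/(4r+2)$ are read the same number $r'$ of times. Let $t_{i,1}<\dots<t_{i,r'}$ be the times at which such a position $i$ is read. Color each pair $i<i'$ by the way their two lists interleave, using at most $4^{r'}$ colors. For $L$ large enough, Ramsey's theorem gives a set $I$ with more than $\max\{16p^2,2r\}$ elements in which all pairs have the same color.

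We claim that the schedule restricted to $I$ consists of at most $r'$ monotone sweeps, once consecutive reads of the same position are merged. Say that $a$ and $a+1$ are *linked* if $t_{i,a+1}<t_{i',a}$ for some $i,i'\in I$. If they are not linked, all $a$-th reads precede all $(a+1)$-th reads.

Suppose that they are linked through a pair $i<i'$, the other case being symmetric. By homogeneity,
$$t_{i,a}<t_{i,a+1}<t_{i',a}<t_{i',a+1}\qquad\text{for all }i<i'\text{ in }I.$$
Both families of reads thus go from left to right. In a maximal run $a,\dots,a'$ of linked indices, all links therefore have the same direction. For $i_1<i_2<\cdots$ in $I$, chaining the links gives
$$t_{i_1,a'}<t_{i_2,a'-1}<\dots<t_{i_{a'-a+1},a}.$$
Homogeneity then yields $t_{i,a'}<t_{i',a}$ for all $i<i'$, so the run forms one sweep. An index with no link also forms one sweep, because $t_{i,a}$ is monotone in $i$. This proves the claim.

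Place an arbitrary sequence on $I$ and idle tokens elsewhere. The gradient is that of the shorter sequence, and reads of idle tokens can be absorbed into the updates. Allowing one repositioning pass before each sweep, we obtain a $4r$-pass procedure for sequences of length $|I|$, with the same accuracy. It recovers the step number from its position and a pass counter of $O(\log2r)$ bits. Theorem 2 completes the proof. ∎
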